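# The Approximation Threshold of Multimodal Gromov–Wasserstein Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint kernel entropic Gromov–Wasserstein transport (JK-EGW) embeds $M$ modalities of $n$ samples each into $\mathbb R^d$, keeping similar samples close while every modality follows a prescribed distribution. We determine how well this nonconvex problem can be solved in polynomial time. For each fixed $d$, the optimal approximation exponent is exactly $4/(d(d+2))$: a semidefinite rounding attains the ratio $n^{4/(d(d+2))}$ up to logarithms, and every smaller exponent is NP-hard. When the kernel pairs the modalities with constant strength, the ratio falls to $O((\log n)^{C/d}\log\log n)$, uniformly in $M$. This is $O(\log\log n)$ once $d\ge\log\log n$. The algorithms meet the marginal constraints exactly and allow any kernel rank and any entropic parameter. The results cover uniform references and, for $d\ge3$, Gaussian and Gaussian-mixture references.

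## 1 Introduction

Wu, Zhu and Shi (2026) ask whether a joint representation of several modalities can preserve their semantic structure and also follow a prescribed distribution. They formalize this as the JK-EGW problem, bound the statistical error of its optimal value, and propose an alternating algorithm.

Their bounds concern the global optimum, and the alternating algorithm is not known to come close to it. Their experiments assume that the optimization error is negligible, and they leave open the regime of very many modalities. Two questions therefore remain. Can a good plan be computed? And how much structure is lost by prescribing the marginal, compared with merely forbidding the representation to collapse?

We answer both with multiplicative guarantees. These remain informative for sparse kernels, such as neighbor graphs with instance-level pairs, whose objective is small and which need not have a useful low-rank approximation. Our contributions are the following.

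1. For every nonnegative kernel, we compute an exactly feasible plan within a factor $n^{4/(d(d+2))}$ of the optimum, up to logarithms (Theorem 4).
2. We prove that every smaller exponent is NP-hard, in each fixed dimension and for each reference in our class (Theorem 5).
3. For kernels with pairing strength $\theta$, we obtain the ratio $O(\theta^{-1}(\log n)^{C/d}\log\log n)$. The correspondence between modalities need not be known (Theorem 6).

Both upper bounds compare the plan with the best non-collapsed embedding in a Hilbert space of any dimension. They therefore also bound the cost of prescribing the marginal.

### 1.1 Related Works

**Computation of Gromov–Wasserstein objectives.** Gradient and alternating methods reach stationary points, and global optima under strong regularization (Rioux et al., 2024; Houry et al., 2026). Additive global schemes take time exponential in the dimensions (Soubrier et al., 2026). Semidefinite relaxations give certificates for individual instances (Chen et al., 2024). Soh (2026) and Breitung et al. (2026) prove NP-hardness when both spaces are part of the input, whereas our target is one fixed distribution. We know of no earlier approximation ratio or inapproximability result for JK-EGW.

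**Graph layout.** The closest algorithm is that of Blum et al. (2000). They use spreading constraints and random projection to order a graph on a line, with a polylogarithmic ratio for squared edge lengths. Vempala (1998) extends this method to grid layouts. For unsquared lengths in $\mathbb Z^d$, Rotter and Vygen (2013) obtain $O(\log n)$, and Gupta and Sidiropoulos (2013) show that pinned vertices cause polynomial hardness. Our relaxation is of this type. These works place a single point set, whereas we must equidistribute many interacting sets at once.

**Prescribed densities and other tools.** A non-collapsed point set need not map onto a full grid with bounded Lipschitz constant (Dymond et al., 2018). A density within $1\pm O(1/\log n)$ of uniform can be corrected at bounded cost, as Dymond (2020) does for random sets, following Rivière and Ye (1996). We borrow this idea and implement it with the heat flow of Kim and Milman (2012). Our multiscale random maps are related to those of Feige (2000) and Krauthgamer and Lee (2007). Our repair step is a Calderón–Zygmund decomposition (Stein, 1970). Amplification by Hadamard matrices comes from the discrepancy hardness of Charikar et al. (2011).

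### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and Hilbert norms. On $\mathbb R^d$ we also use $|z|=\|z\|/\sqrt d\le\|z\|_\infty$, with the induced distances on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For a set, $|A|$ is its volume or cardinality. A dyadic number is a power of two. The map $\operatorname{fold}(a)=2\operatorname{dist}(a,\mathbb Z)$ acts coordinatewise. It is 2-Lipschitz and sends Lebesgue measure on $\mathbb T^d$ to that on $[0,1]^d$. Constants $C,c>0$ are absolute unless stated otherwise.

Running times count real arithmetic operations. "Polynomial time" for a randomized algorithm means expected polynomial time.

## 2 JK-EGW and a Convex Relaxation

### 2.1 Problem formulation

Let $X=\bigsqcup_{i=1}^M X^i$, where $|X^i|=n\ge16$, and let $\mu^i$ be uniform on $X^i$. For a symmetric kernel $K\ge0$, put
$$W_{xy}=K(x,y)/n^2,\quad w_x=\sum_yW_{xy},\quad w=\sum_xw_x,\quad N=Mn,\quad h_0=n^{-1/d}.$$
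Given a reference $\nu$ on $\mathbb R^d$, a *plan* is a family of laws $p=(p_x)_{x\in X}$ with $\frac1n\sum_{x\in X^i}p_x=\nu$ for every $i$. For $\epsilon\ge0$, define
$$\mathcal J(p)=\sum_{x,y}W_{xy}\iint\|z-z'\|^2\,dp_x(z)\,dp_y(z')+\frac\epsilon n\sum_xD_{\rm KL}(p_x\|\nu),\qquad S_\epsilon=\inf_p\mathcal J(p).$$
This is the one-sample objective $S_\epsilon(\{\hat\mu^i_n\},\nu)$ of Wu et al., with each coupling written through its conditional laws.

We call $K$ *$\theta$-paired*, for $0<\theta\le1$, if there is an indexing $X^i=\{x^i_k\}_{k\le n}$ such that every $f:X\to\mathbb R$ satisfies
$$\frac\theta M\sum_{i,j,k}w_{x^i_k}\big(f(x^i_k)-f(x^j_k)\big)^2\le\sum_{x,y}W_{xy}\big(f(x)-f(y)\big)^2.\tag{1}$$
Thus a function that is smooth for the kernel takes similar values on corresponding samples. There are three basic examples.

- For $M=1$, every kernel is 1-paired.
- If $K(x^i_k,x^j_l)=\gamma_{ij}K_0(k,l)$ with $\gamma_{ij}\in[\gamma,1]$, comparing partners through their common neighbors gives $\theta=\gamma/4$.
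- Let $M=2$ and $K\le1$, with at most $\Delta$ nonzero entries per row. Suppose partners are joined by paths of at most $\ell$ edges of affinity at least $\gamma$, and no edge lies on more than $m$ paths. Cauchy–Schwarz gives $\theta=\gamma/(\Delta\ell m)$. So only some of the pairs need to be observed.

### 2.2 Reference distributions

**Assumption 1 (Regular reference).** There are $b,\Lambda>0$ such that:

1. $\nu$ has a density bounded by $(b^2/2\pi e)^{d/2}$.
2. Some $T:\mathbb T^d\to\mathbb R^d$ sends Lebesgue measure to $\nu$ and satisfies $\int\|T(u+a)-T(u)\|^2du\le\Lambda^2\|a\|^2$ for all $a\in\mathbb R^d$.

We write $\chi=(b\Lambda)^2$, which is invariant under rescaling of $\nu$.

**Proposition 2 (Examples).** Assumption 1 holds with $\chi\le C$ for the uniform law on a cube in every dimension, and for $N(0,I_d)$ when $d\ge3$. For $d\ge3$ it holds with $\chi\le Ce^{R^2}$ for any mixture of the laws $N(m,I_d)$ whose means lie in a set of diameter $R$.

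The proof is in Appendix A.1. Assumption 1 is in force from now on.

### 2.3 Semidefinite relaxation

For vectors $(v_x)_{x\in X}$ in a Hilbert space, let $D(x,y)=\|v_x-v_y\|$ and $\mathcal E(v)=\sum_{x,y}W_{xy}D(x,y)^2$. Call $v$ *feasible* if $\|v_x\|^2\le\chi n$ and
$$\frac1{|A|}\sum_{y\in A}D(x,y)^2\ge\Big(\frac{|A|+1}n\Big)^{2/d}\qquad(x\in X^i,\ \emptyset\ne A\subset X^i\setminus\{x\}).\tag{2}$$
Taking $A$ to be a ball without its center shows that no modality collapses:
$$\mu^i\{y:D(x,y)\le r\}\le\max(r^d,1/n)\qquad(x\in X^i).\tag{3}$$
In particular, distinct points of one modality are at distance at least $h_0$.

Let $\mathcal E^*$ be the minimum of $\mathcal E$ over feasible $v$. This is a semidefinite program in the Gram matrix. Sorting the distances gives a separation oracle, so it can be solved to any accuracy in polynomial time.

To account for entropy, let $J=\lfloor(\log_2n)/d\rfloor$ and define
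$$\mathcal H=\sum_x\min_{j\in\{0,\dots,J\}}\Big(w_x4^{-j}+\frac{\epsilon j}{n\Lambda^2}\Big),\qquad\mathcal B=\mathcal E^*+\mathcal H.$$
Let $j_x$ denote a minimizing index, and note that $\mathcal H\ge wh_0^2$.

**Proposition 3 (Lower certificate).** $S_\epsilon\ge d\,\mathcal B/(6b^2)$.

The proof is in Appendix A.2.

## 3 Theoretical Analysis

### 3.1 Approximation Guarantees

Set
$$\alpha_d=\frac4{d(d+2)}.$$

**Theorem 4 (Arbitrary kernels).** For all $M,d,K$ and $\epsilon\ge0$, a randomized polynomial-time algorithm returns a plan $p$ with
$$\mathbb E\,\mathcal J(p)\le Cd\Lambda^2\varrho\,\mathcal B\le6C\chi\,\varrho\,S_\epsilon,\tag{4}$$
where $\varrho=n^{\alpha_d}\log^{14}N$.

In particular, the deterministic number $d\mathcal B/b^2$ approximates $S_\epsilon$ within a factor $O(\chi\varrho)$. The next theorem shows that the exponent cannot be improved.

**Theorem 5 (Matching hardness).** Fix $d\ge1$, a reference satisfying Assumption 1, and $\gamma\in(0,\alpha_d)$. It is NP-hard to approximate $S_\epsilon$ within a factor $n^{\alpha_d-\gamma}$. This holds for positive semidefinite kernels with entries in $[0,1]$ and $M\le n^3$, both for $\epsilon=0$ and for some inverse polynomial $\epsilon>0$.

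Pairing removes the obstruction, however many modalities there are.

**Theorem 6 (Paired kernels).** If $K$ is $\theta$-paired, a randomized polynomial-time algorithm achieves (4) with
$$\varrho=\theta^{-1}(\log n)^{C/d}\log\log n.$$
The algorithm needs neither $\theta$ nor the indexing in (1).

At $\epsilon=0$, we have $\mathcal B\asymp\mathcal E^*+wh_0^2$. This is the least energy of a non-collapsed embedding, plus the resolution limit of $n$ points. For paired data and $d\ge\log\log n$, an exactly Gaussian marginal therefore costs only a factor $O(\log\log n)$ more than non-collapse. Without pairing, the ratio $S_0/\mathcal B$ can be of order $n^{\alpha_d}$, with no complexity assumption. Moreover, some polynomial dependence on $1/\theta$ in Theorem 6 is necessary. Both facts are checked at the end of Appendix B.

### 3.2 Proof Sketch

If we stretch a feasible embedding by a factor $P$ and fold it randomly, about $P^d$ independent pieces cover each latent location. Each marginal is then correct up to an error $P^{-d/2}$. The modalities need different corrections, so every cross-modal edge pays $P^{-d}$. Balancing this against the cost $P^2n^{-2/d}$ of stretching gives $P^2=n^{\alpha_d}$.

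The reduction forces the same tradeoff. Pieces that are not stretched must tile the latent space in many ways at once, and consistent tilings encode a 3-coloring.

With pairing, one correction serves all modalities, so only its Lipschitz constant matters. A marginal error of $1/\log n$ then suffices, and $P^d$ can be polylogarithmic. A Gaussian random map achieves this error outside a small exceptional region. We repair that region at a much larger stretch, which each fixed point is unlikely to incur.

## 4 Optimization for JK-EGW

### 4.1 Rounding the Relaxation

Call $Y:X\to\mathbb T^d$ *$a$-uniform* if, for every $i$, some coupling of $x\sim\mu^i$ with a uniform $z\in\mathbb T^d$ has $|z-Y(x)|\le a$ almost surely.

**Proposition 7 (Exact marginals).** From an $a$-uniform map $Y$, one can compute in polynomial time a random plan with
$$\mathbb E\,\mathcal J(p)\le Cd\Lambda^2\Big(\sum_{x,y}W_{xy}|Y(x)-Y(y)|^2+a^2w+\mathcal H\Big).$$
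The plan is described by a finite table and a shift. Each $p_x$ can be sampled with one evaluation of $T$.

An *$L$-rounding* of a feasible $v$ is a random map $Y$ that is always $Lh_0$-uniform and satisfies
$$\mathbb E|Y(x)-Y(y)|^2\le L^2\big(D(x,y)^2+h_0^2\big)\qquad(x,y\in X).$$

**Proposition 8 (Simultaneous rounding).** One can sample in polynomial time an $L$-rounding with $L^2=Cn^{\alpha_d}\log^{14}N$.

**Proposition 9 (Rounding one modality).** If $M=1$, one can sample in polynomial time an $L$-rounding with $L^2=C(\log n)^{C/d}\log\log n$.

These propositions are proved in Appendix C.

> **Algorithm 1.**
> 1. Find a feasible $v$ with $\mathcal E(v)\le\mathcal E^*+wh_0^2$.
> 2. *Arbitrary kernel:* obtain $Y$ from Proposition 8.
> 3. *Paired kernel:* solve $M^2$ assignment problems to find an index $j$ and a map $\pi:X\to X^j$, bijective on each modality, that minimize $\mathcal C=\sum_xw_xD(x,\pi(x))^2$. Round $v|_{X^j}$ to $Y_j$ by Proposition 9 and set $Y=Y_j\circ\pi$.
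> 4. Return the plan of Proposition 7.

### 4.2 Error Analysis

*Proof of Theorems 4 and 6.* For an $L$-rounding with $L\ge1$, Proposition 7 gives
$$\mathbb E\,\mathcal J(p)\le Cd\Lambda^2\big(L^2\mathcal E(v)+2L^2wh_0^2+\mathcal H\big)\le C'd\Lambda^2L^2\mathcal B.$$
Propositions 3 and 8 now give Theorem 4.

In the paired case, the first inequality holds with $\mathcal E(v\circ\pi)$ in place of $\mathcal E(v)$. Apply (1) to each coordinate of $v$, and bound the minimum over $j$ by the average. This gives $\mathcal C\le\mathcal E(v)/\theta$. The triangle inequality then gives
$$\mathcal E(v\circ\pi)\le3\mathcal E(v)+6\mathcal C\le9\mathcal E(v)/\theta,$$
which proves Theorem 6. ∎

## 5 Conclusion

The polynomial-time approximation exponent of JK-EGW is $4/(d(d+2))$ unless P = NP. For paired data the ratio is polylogarithmic, and it becomes doubly logarithmic in moderate latent dimension. The same factors bound the structure lost by prescribing the marginal.

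Our reduction uses polynomially many modalities, so the optimal ratio for two unpaired modalities remains open. We also do not know whether paired data admit a constant ratio. The results are asymptotic, and we have not optimized constants or run experiments.

## Appendix A. Proofs for Section 2

### A.1 Proof of Proposition 2

For the cube, take $T=\operatorname{fold}$. For the Gaussian we have $b^2=e$. Part 2 of the assumption is preserved under products, so it suffices to treat $d\in\{3,4,5\}$.

Griepentrog et al. (2008) give a bi-Lipschitz map $\Theta$ with constant Jacobian from $[0,1]^d$ onto the unit ball. For $G\sim N(0,I_d)$, define $g_\pm$ on $(0,1]$ by
$$\mathbb P(\|G\|\le g_-(r))=\mathbb P(\|G\|>g_+(r))=r^d/2.$$
Put $y=\Theta(\operatorname{fold}u)$ and $T(u)=g_\pm(\|y\|)\,y/\|y\|$. The sign is the parity of the number of coordinates of $u$ in $(1/2,1)$. It is unbiased and independent of $y$, so $T(u)$ is standard Gaussian.

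The sign changes only where $\|y\|=1$, and $g_-(1)=g_+(1)$. The function $g_-$ is Lipschitz and vanishes at zero. Gaussian tail estimates give $g_+(r)\le C\sqrt{\log(2/r)}$ and $|g_+'(r)|\le C/r$. Hence $T$ is locally Lipschitz off finitely many points, with
$$\|\nabla T\|\le C\sqrt{\log(2/\|y\|)}\,/\|y\|.$$
This is square integrable for $d\ge3$, so $\Lambda\le C$.

A mixture has the same density bound. Mikulincer and Shenfeld (2023) show that it is the image of $N(0,I_d)$ under an $e^{R^2/2}$-Lipschitz map. Compose this map with $T$. ∎

### A.2 Proof of Proposition 3

A law $q$ has differential entropy at least $\frac d2\log(2\pi e/b^2)-D_{\rm KL}(q\|\nu)$. Gaussians maximize entropy for a given second moment, so for every $z_0$,
$$\int\|z-z_0\|^2dq\ge db^{-2}\exp\big(-2D_{\rm KL}(q\|\nu)/d\big).\tag{5}$$
Averaging Assumption 1 over $a\in[-\frac12,\frac12]^d$ gives $\operatorname{Var}\nu\le d\Lambda^2/24$, where $\operatorname{Var}$ is the trace of the covariance. With (5), this shows $\chi\ge1$.

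Take a plan $p$, and let $\mathcal J_0$ be the first term of $\mathcal J(p)$. Draw independent $Z_x\sim p_x$ and let $v_x=2b(Z_x-\int z\,d\nu)/\sqrt d$, viewed as a vector in $L^2$. Since $p_x\le n\nu$, we have $\|v_x\|^2\le\chi n$. The average of $p_y$ over $y\in A$ is at most $(n/|A|)\nu$. Applying (5) to this average, conditionally on $z_0=Z_x$, gives (2). Hence $\mathcal E^*\le4b^2\mathcal J_0/d$.

Next, $\mathcal J_0\ge2\sum_xw_x\operatorname{Var}p_x$. In the definition of $\mathcal H$, use $j=\lfloor D_{\rm KL}(p_x\|\nu)/(d\log2)\rfloor\le J$. By (5), $4^{-j}\le4b^2\operatorname{Var}(p_x)/d$. Since $\Lambda^{-2}\le b^2$, we obtain $\mathcal H\le2b^2\mathcal J(p)/d$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 5

In this appendix, constants may depend on $d$ and $\nu$. We reduce from the following problem: given a 3-uniform hypergraph $(V,E)$ with no isolated vertices, decide whether some 3-coloring gives every hyperedge all three colors. This is NP-hard, as one sees by adding a new vertex to each edge of an instance of graph 3-coloring. Let $m=|E|$.

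**The instance.** Let $s\ge m$ be a perfect square divisible by 3. Put
$$k=s^d,\qquad q=\sqrt k,\qquad n=kq^d,\qquad\mathbb A=\mathbb Z/(k/3)\mathbb Z.$$
Then $h_0^2=1/(s^2k)$ and $s^2=n^{\alpha_d}$.

A *block* is a grid $\{1,\dots,q\}^d$, whose elements we call *sites*. There are $k$ base blocks $B_{c,t}$, for $c\in\{1,2,3\}$ and $t\in\mathbb A$. There is also a block $B_{\mathbf t,a}$ for each $\mathbf t=(t_1,t_2,t_3)\in\mathbb A^3$ and $a\in V$.

Let $\Omega\subset\{0,1\}^{\mathbb A}$ be a Hadamard sample space. It has at most $2|\mathbb A|$ elements, and its coordinates are unbiased and pairwise independent.

Create one modality for each $(t',t'',e,\omega)\in\mathbb A^2\times E\times\Omega$. For each $t\in\mathbb A$, let $\mathbf t=(t,t+t',t+t'')$. The modality contains its own copy of

- the blocks $B_{1,t_1},B_{2,t_2},B_{3,t_3}$ if $\omega_t=0$;
- the blocks $B_{\mathbf t,a}$ for $a\in e$ if $\omega_t=1$.

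Each modality has $n$ points, and $M\le mk^3\le n^3$.

Set $W=W^1+W^2+W^3$, where:

- $W^1$ is the law of a uniform ordered pair of grid neighbors within a block copy.
- $W^2$ is the law of $(x,y)$, with $x$ uniform in $X$ and $y$ a uniform copy of the same site.
- $W^3$ is the diagonal matrix of row sums of $W^1$.

Both $W^2$ and $W^1+W^3$ are positive semidefinite. We allow any $0\le\epsilon\le h_0^2/(M\log n)$. Rescaling $W$ and $\epsilon$ together makes $K\le1$ without changing ratios.

**Completeness.** Suppose $c:V\to\{1,2,3\}$ is a valid coloring. Assign the base blocks to the $k$ subcubes of $\mathbb T^d$ of side $1/s$. Assign $B_{\mathbf t,a}$ to the subcube of $B_{c(a),t_{c(a)}}$. Spread each site uniformly over the corresponding cell of side $h_0$.

Every modality tiles the torus, and every pair with positive weight is at distance at most $2h_0$. Apply $T(\cdot+u)$ and average over $u$. This gives
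$$S_\epsilon\le12d\Lambda^2h_0^2+\epsilon M\log n\le C/(s^2k).$$

**Soundness.** Suppose that a plan has $\eta:=\mathcal J(p)\le c_0/(mk)$, for a small constant $c_0$. We construct a valid coloring.

Let $\bar z_u$ be the average of the means of $p_x$ over all copies $x$ of site $u$. Let $\bar z_B$ be the average of $\bar z_u$ over $u\in B$. Draw $x$ uniformly from $X$, with site $u$ and block $B$, and draw $Z\sim p_x$. Then $Z\sim\nu$, and
$$\mathbb E\|Z-\bar z_u\|^2\le\eta,\qquad\mathbb E\|\bar z_u-\bar z_B\|^2\le dq^2\eta=dk\eta.\tag{6}$$
The first bound comes from $W^2$. The second comes from $W^1$, Jensen's inequality and the Poincaré inequality on the grid.

Choose a constant $r>0$ such that every ball of radius $5r$ has $\nu$-mass at most $1/100$. Let $\phi$ be a feature map with $\langle\phi(z),\phi(z')\rangle=e^{-\|z-z'\|^2/r^2}$. It is $\sqrt2/r$-Lipschitz. Let $\Phi_B$ be the average of $\phi(\bar z_u)$ over $u\in B$. Since each modality $i$ has marginal $\nu$, the first bound in (6) gives
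$$\mathbb E_i\Big\|\frac1k\sum_{B\text{ in }i}\Phi_B-\int\phi\,d\nu\Big\|^2\le C\eta.\tag{7}$$

Define
$$\Delta_{\mathbf t,e}=\sum_{a\in e}\Phi_{B_{\mathbf t,a}}-\sum_{c=1}^3\Phi_{B_{c,t_c}}.$$
For fixed $(t',t'',e)$, the vector in (7) is a constant plus $\frac1k\sum_t\omega_t\Delta_{\mathbf t,e}$. By pairwise independence, its variance is $\frac1{4k^2}\sum_t\|\Delta_{\mathbf t,e}\|^2$. Therefore $\mathbb E\|\Delta_{\mathbf t,e}\|^2\le Ck\eta$ for uniform $(\mathbf t,e)\in\mathbb A^3\times E$.

Let $\Delta'_{\mathbf t,e}$ be the same expression with each $\Phi_B$ replaced by $\phi(\bar z_B)$. A uniform choice among the six blocks of a uniform $(\mathbf t,e)$ has the law of $B$. So the second bound in (6) gives $\mathbb E\|\Delta'_{\mathbf t,e}\|^2\le Ck\eta$. For small $c_0$, Markov's inequality shows that more than half of all $\mathbf t$ satisfy
$$\|\Delta'_{\mathbf t,e}\|\le1/2\quad\text{for every }e\in E.\tag{8}$$

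By (6), any ball of radius $4r$ contains $\bar z_B$ with probability at most $1/100+Ck\eta\le1/50$. Each family $\{B_{c,t}\}_{t\in\mathbb A}$ has probability $1/6$ under the law of $B$. So the ball contains at most a fraction $6/50$ of that family's centers. Consequently, the three centers $z_c=\bar z_{B_{c,t_c}}$ are pairwise more than $4r$ apart for at least a fraction $32/50$ of all $\mathbf t$.

Fix such a $\mathbf t$ that also satisfies (8). Taking the inner product of $\Delta'_{\mathbf t,e}$ with $\phi(z_c)$ gives
$$\sum_{a\in e}\exp\big(-\|\bar z_{B_{\mathbf t,a}}-z_c\|^2/r^2\big)\ge1/2.$$
Hence some $a\in e$ has its center within $r\sqrt{\log6}<2r$ of $z_c$. The three balls of radius $2r$ around the $z_c$ are disjoint, so every hyperedge has exactly one vertex in each. This is a valid coloring.

**The gap.** The two cases differ by a factor at least $cs^2/m$. We may assume $\gamma<1$. Taking $s$ of order $(Cm)^{1/\gamma}$ makes the gap exceed $s^{2-\gamma}\ge n^{\alpha_d-\gamma}$, with an instance of polynomial size. ∎

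**Two consequences.** Place the blocks at mutual distance at least 1 in orthogonal directions, each as a grid of spacing $Ch_0$, with all copies of a site at one location. This is feasible for large $n$, so $\mathcal B\le Ch_0^2$ at $\epsilon=0$. A fixed non-colorable hypergraph therefore gives $S_0/\mathcal B\ge cn^{\alpha_d}$.

Adding $h_0^2/N^2$ to every entry of $W$ preserves all these bounds. Since $w_x\le C/N$, comparison through common neighbors shows that the new kernel is $\theta$-paired with $\theta=ch_0^2$. The ratio $n^{\alpha_d}$ is then of order $\theta^{-2/(d+2)}$.

## Appendix C. Proofs for Section 4

We use two lemmas, proved in Appendix D. For dyadic $h\in[h_0,1]$, call $F:X\to\mathbb T^d$ *$(\delta,h)$-balanced* if
$$|\mu^i\{F\in E\}-h^d|\le\delta h^d$$
for every $i$ and every dyadic cube $E$ of side $h$. This can be checked in polynomial time.

**Lemma 10 (Scrambling).** Let $v$ be feasible, $0<\delta<1$, and $0<\tau\le c(\delta^2/\log^4N)^{1/d}$. Let $h\le r\le1$ be dyadic, with $h\ge h_0/\tau$. One can sample in polynomial time a map $\Xi:X\to[0,r]^d$ with the following properties.

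(a) Each $\Xi(x)$ is uniform on $[0,r]^d$.

(b) $\|\Xi(x)-\Xi(y)\|_\infty\le C\tau^{-1}(\log N)^3D(x,y)$ for all $x,y$.

(c) Fix a modality $i$ and product sets $B_x$, possibly empty, whose $d$ factors each have measure at most $3h$. Let $\Sigma=\mu^i\{x:\Xi(x)\in B_x\}$. If $\mathbb E\Sigma\le2h^d$, then $\mathbb P(|\Sigma-\mathbb E\Sigma|>\delta h^d)\le N^{-5}$.

**Lemma 11 (Heat-flow correction).** A $(\delta,h)$-balanced map $F$ with $\delta\le1/2$ is $C(h+\delta)$-uniform. If $M=1$, there is also a map $\Psi:\mathbb T^d\to\mathbb T^d$ with Lipschitz constant $\exp(C\delta\log(2d/h))$ such that $\Psi\circ F$ is $Ch$-uniform. It can be evaluated to accuracy $h$ in polynomial time.

### C.1 Proof of Proposition 7

Fix a modality. There are at most $n$ dyadic cubes of side $2^{-J}$. A maximum flow gives laws $q_x$ that average to Lebesgue measure, have constant density on these cubes, and use only cubes within distance $a$ of $Y(x)$.

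For $j=J,J-1,\dots,0$, perform the following step. Let $\lambda_j=\frac1n\sum_{j_x\le j}q_x$, using the current laws. Replace each $q_x$ with $j_x\le j$ by
$$\sum_Qq_x(Q)\,\lambda_j(\cdot\mid Q),$$
where $Q$ runs over dyadic cubes of side $2^{-j}$ with $\lambda_j(Q)>0$. This preserves $\lambda_j$, and hence the marginal. It moves mass only within these cubes. So the final $q_x$ is supported within $a+2^{1-j_x}$ of $Y(x)$.

The measure $\lambda_j$ has density at most 1. For $j_x=j$, convexity therefore gives
$$D_{\rm KL}(q_x\|\mathrm{Leb})\le jd\log2+\sum_Qq_x(Q)\log\frac{|Q|}{\lambda_j(Q)}.$$
Sum the last term over the points with $j_x=j$ and divide by $n$. Using $0\le\log u\le u-1$ for $u\ge1$, the result is at most
$$\sum_Q\big(|Q|-\lambda_j(Q)\big)\le\mu^i\{j_x>j\}.$$
Summing over $j$ gives $\sum_xD_{\rm KL}(q_x\|\mathrm{Leb})\le2d\sum_xj_x$.

Finally, draw one uniform $u\in\mathbb T^d$ for all modalities, and let $p_x$ be the image of $q_x$ under $T(\cdot+u)$. This is a plan for every $u$. Data processing bounds its entropy term by $2d\Lambda^2\mathcal H$. By Assumption 1, the expectation of its first term is at most
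$$d\Lambda^2\sum_{x,y}W_{xy}\big(|Y(x)-Y(y)|+2a+2^{1-j_x}+2^{1-j_y}\big)^2.$$
The claim follows. ∎

### C.2 Proof of Proposition 8

Take $\delta=\frac12n^{-1/(d+2)}$ and the largest $\tau$ allowed by Lemma 10. Then
$$\tau^{-1}\le Cn^{\alpha_d/2}\log^4N,\qquad\delta\le n^{\alpha_d/2}h_0.$$
Let $h\in[h_0/\tau,2h_0/\tau)$ be dyadic. If $h\ge1$, a constant map suffices.

Otherwise, apply Lemma 10 with $r=1$. By (a), (c) and a union bound over at most $N$ pairs of a modality and a cube, $\Xi$ is $(\delta,h)$-balanced with probability at least $1/2$. Resample until it is, and let $Y=\Xi$ modulo 1. Property (b) and Lemma 11 give the claim. ∎

### C.3 Proof of Proposition 9

We choose a large absolute constant $C_1$, and then a larger one $C_2$. Set
$$\delta=\frac1{\log n},\qquad\beta=C_1^{-d}\delta^2,\qquad t=C_2^{-1}(\log n)^{-C_2/d},\qquad\sigma^2=4C_2\log\log n.$$
Let $h\in[h_0/t,2h_0/t)$ be dyadic. We prove the claim with $L=C\sigma/t$.

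A constant map suffices if $n$ is bounded or $h\ge1$. So assume that $n$ is large and $h<1$. Then $t\ge h_0$ and $d\le\log_2n$. Write $\mu=\mu^1$.

**Step 1: a Gaussian map.** Choose Hilbert vectors with $\langle V_x,V_y\rangle=\sigma^2e^{-D(x,y)^2/t^2}$. They satisfy
$$\sigma\min\big(1,D(x,y)/t\big)\le\|V_x-V_y\|\le\sqrt2\,\sigma\min\big(1,D(x,y)/t\big).\tag{9}$$
Let the coordinates of $G_x\in\mathbb R^d$ be $d$ independent centered Gaussian processes with this covariance. Put $F_0(x)=G_x+u$, where $u$ is independent and uniform on $[0,1]^d$. Let $\mathcal L$ be the event
$$\sum_{\xi\in\mathbb Z^d,\ 0<\|\xi\|^2\le d}\Big|\int e^{2\pi i\xi\cdot G_y}d\mu(y)\Big|\le\delta/4.$$
The sum has at most $C^d\le n^C$ terms.

**Lemma 12 (Equidistribution seen from a point).** We have $\mathbb P(\mathcal L)\ge3/4$. For each $x$ and each Borel set $A\subset\mathbb T^d$ with $|A|\ge\beta h^d$,
$$\mathbb P\Big(\mathcal L,\ \big|\mu\{y:G_y-G_x\in A\}-|A|\big|>\delta|A|\Big)\le\frac{C^dt^d\log n}{\beta\delta^2}.$$

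The proof is in Appendix D.3.

**Step 2: the exceptional region.** Consider dyadic cubes $Q$ of $\mathbb T^d$ with side $r_Q\in[h,1]$. The *core* of $Q$ is the concentric cube of side $(1-8\beta)r_Q$. The rest of $Q$ is its *layer*, which has volume between $8\beta|Q|$ and $8d\beta|Q|$.

Call $Q$ *good* if its core and its layer each receive mass within a factor $1\pm\delta$ of their volume under $F_0$ modulo 1. Otherwise call it *bad*. Extend all cubes periodically to $\mathbb R^d$, and define
$$R(z)=\max\Big\{h,\ \max_{Q\text{ bad}}\big(4r_Q-\operatorname{dist}_\infty(z,Q)\big)\Big\}.$$
This function is 1-Lipschitz for $\|\cdot\|_\infty$. Call $x$ *exceptional* if $R(F_0(x))>h$.

The point $F_0(x)$ modulo 1 is independent of $G$, so we may condition on it. At each of the $O(\log n)$ scales, at most $10^d$ cubes can make $x$ exceptional. Applying Lemma 12 to their cores and layers gives
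$$\mathbb P(\mathcal L,\ x\text{ exceptional})\le(CC_1t)^d\log^6n.\tag{10}$$

**Step 3: repair.** For each dyadic $r\in[h,1]$, draw an independent map $\Xi_r$ from Lemma 10, with $\tau=t$ and tolerance $\delta^2$. If the unit cube is bad, every point is exceptional, and we set $F=\Xi_1$.

Otherwise, partition $\mathbb R^d$ into the maximal dyadic cubes of side at most 1 with $r_Q\le\inf_QR$. Call them the *selected* cubes. They have two properties.

- Each is good, because $R\ge3r_Q$ on the parent of a bad cube $Q$.
- On each, $r_Q\le R<4r_Q$. This follows from maximality and the Lipschitz bound, or from $R\le2$ when $r_Q=1$.

Let $\lambda_Q(z)$ be the fraction of the box $z+\beta R(z)[-1,1]^d$ that lies in the selected cube $Q$. Let $c_Q$ be the lower corner of $Q$. Define
$$\Gamma_x(z)=\sum_Q\lambda_Q(z)\big(c_Q+\Xi_{r_Q}(x)\big),\qquad F(x)=\Gamma_x(F_0(x)).$$
On the core of $Q$ we have $\lambda_Q=1$. If $\lambda_Q(z)>0$, then $R(z)/5\le r_Q\le\frac{17}{16}R(z)$. So at most three scales occur at $z$, and
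$$\|c_Q+\Xi_{r_Q}(x)-z\|_\infty\le2R(z)\tag{11}$$
for every contributing cube.

For $z'$ near $z$, comparing the two boxes gives
$$\sum_Q|\lambda_Q(z)-\lambda_Q(z')|\le\frac{Cd\,\|z-z'\|_\infty}{\beta R(z)}.$$
Since $\sum_Q\lambda_Q=1$, this and (11) show that $\Gamma_x$ is $Cd/\beta$-Lipschitz for $\|\cdot\|_\infty$. With Lemma 10(b), we obtain in all cases
$$|F(x)-F(y)|\le\frac{Cd}\beta\|G_x-G_y\|+\frac{C\log^3n}tD(x,y).\tag{12}$$

**Step 4: balance.** Condition on $F_0$, and fix a dyadic cube $E\subset\mathbb T^d$ of side $h$. If the unit cube is bad, Lemma 10(c) applies directly. Otherwise we treat core points and layer points separately.

A point in the core of $Q$ is sent uniformly into $Q$. So only the selected cube containing $E$ contributes core points, and their expected mass in $E$ is $(1\pm2\delta)h^d$. By Lemma 10(c), their mass is $(1\pm3\delta)h^d$ except with probability $n^{-5}$.

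For a point $x$ in the layer of $Q$, choose a scale $r(x)\ge r_Q/5$ whose total weight in $\Gamma_x(F_0(x))$ is at least $1/3$. Condition on the maps at all other scales. The event $F(x)\in E$ then confines $\Xi_{r(x)}(x)$ to a product set whose factors have measure at most $3h$. Its conditional probability is at most $(15h/r_Q)^d$. By (11), it is zero unless $\operatorname{dist}_\infty(Q,E)\le8r_Q$.

At each scale, at most $19^d$ cubes are this close to $E$. Each selected cube has layer mass at most $16d\beta r_Q^d$. The probability bounds therefore integrate over the layer points to at most
$$C^d\beta(\log n)h^d\le\delta h^d,$$
which fixes $C_1$. Group the layer points by $r(x)$, and apply Lemma 10(c) conditionally to each of the $O(\log n)$ groups. Their total mass in $E$ is at most $C\delta h^d$, except with probability $Cn^{-5}\log n$.

A union bound over $E$ shows that, given $F_0$, the map $F$ is $(C\delta,h)$-balanced with probability at least $2/3$.

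**Step 5: stretch.** If neither $x$ nor $y$ is exceptional, (11) gives $|F(x)-F(y)|\le|G_x-G_y|+4h$. By (9), the mean square of the right side is at most $C(\sigma/t)^2(D(x,y)^2+h_0^2)$.

The right side of (12) has $L^4$ norm at most $(CC_1)^d(\log n)^3(\sigma/t)D(x,y)$. By Cauchy–Schwarz and (10), the part of $\mathcal L$ where $x$ or $y$ is exceptional contributes at most
$$(CC_1)^{5d/2}\,t^{d/2}(\log n)^9\,(\sigma/t)^2D(x,y)^2$$
to the mean square. For large $C_2$, this is at most $(\sigma/t)^2D(x,y)^2$. Thus
$$\mathbb E\big[\mathbf 1_{\mathcal L}|F(x)-F(y)|^2\big]\le C(\sigma/t)^2\big(D(x,y)^2+h_0^2\big).$$

Repeat the construction until $\mathcal L$ holds and $F$ is balanced. Each trial succeeds with probability at least $1/2$, so the bound at most doubles. Since $\delta\log(2d/h)\le C$, the map $\Psi$ of Lemma 11 is $C$-Lipschitz. Then $Y=\Psi\circ F$, evaluated to accuracy $h$, is the required rounding. ∎

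## Appendix D. Proofs of the Auxiliary Lemmas

### D.1 Proof of Lemma 10

We use the following result (Călinescu et al., 2004; Mendel and Naor, 2007, Lemma 3.1). For an $N$-point metric space and $\Delta>0$, one can sample in polynomial time a partition into clusters of diameter at most $\Delta$, such that each ball of radius $\Delta/(C\log N)$ lies in one cluster with probability at least $1/2$. Points at distance zero are identified when we apply it.

**Construction.** There are $\ell\le C\log N$ dyadic scales $u\in[h,r]$. For each, take $\Delta=\tau u$ and $\rho=\tau u/(C\log N)$. Draw $m=\lceil\log_2N\rceil+1$ partitions $P_1,\dots,P_m$, and put
$$\psi_k(x)=\min\big\{1,\operatorname{dist}(x,X\setminus P_k(x))/\rho\big\}.$$
With probability at least $1/2$, every $x$ has an index $k(x)$ with $\psi_{k(x)}(x)=1$. Resample until this holds, and fix the partitions.

Give each cluster $S$ of each $P_k$ an independent uniform vector $\omega_{k,S}\in[0,1]^d$, independently across scales. Set
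$$U_u(x)=\operatorname{fold}\Big(\sum_k\psi_k(x)\,\omega_{k,P_k(x)}\Big),\qquad\Xi(x)=r\operatorname{fold}\Big(\sum_u\frac urU_u(x)\Big).$$
The term $k(x)$ makes $U_u(x)$ uniform, and the term $u=r$ then gives (a). Each summand in $U_u$ is $1/\rho$-Lipschitz, including across clusters. Summing over $m$ partitions and $\ell$ scales gives (b).

**Concentration.** Reveal $U_r,U_{r/2},\dots,U_h$ in this order. Let $\Sigma_u$ be the conditional expectation of $\Sigma$ after $U_u$ is revealed, with $\Sigma_{2r}=\mathbb E\Sigma$. Given the coarser scales,
$$\Sigma_u=\frac1n\sum_{x\in X^i}f_x(U_u(x)),\qquad0\le f_x\le(6h/u)^d.$$
This bound is trivial for $u=h$. For $u>h$, it follows by integrating over the uniform vector $U_{u/2}(x)$. By (3), a cluster has $\mu^i$-mass at most $(\tau u)^d$. It therefore contributes at most $a=(6\tau h)^d$ to $\Sigma_u$.

Let $A_k$ be the contribution of the points with $k(x)=k$. Condition on the vectors of the other partitions. Then $A_k$ is a sum of independent variables in $[0,a]$, and its mean is unchanged. Hence
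$$\mathbb Ee^{\lambda(A_k-\mathbb EA_k)}\le e^{\lambda^2a\,\mathbb EA_k}\qquad(|\lambda|a\le1).$$
Hölder's inequality over $k$ gives, conditionally on the coarser scales,
$$\mathbb Ee^{\lambda(\Sigma_u-\Sigma_{2u})}\le e^{\lambda^2ma\Sigma_{2u}}\qquad(|\lambda|ma\le1).$$
If $\Sigma_{2u}\le3h^d$, the choice $\lambda=\pm\delta/(6\ell ma)$ yields
$$\mathbb P\big(|\Sigma_u-\Sigma_{2u}|>\delta h^d/\ell\big)\le2\exp\Big(-\frac{\delta^2}{12\ell^2m(6\tau)^d}\Big)\le N^{-5}/\ell.$$
Until the first such deviation, $\Sigma_{2u}\le3h^d$ does hold. A union bound over scales proves (c). ∎

### D.2 Proof of Lemma 11

Fix a modality. Spread the mass that $F$ gives each cube of side $h$ uniformly over that cube. This moves mass by at most $h$, and gives a density $f$ with $|f-1|\le\delta$.

Let $f_s=f*N(0,sI)$ on the torus, and put $m(s)=\min(1,Cde^{-s})$. The $L^1$ distance of the heat kernel from 1 is at most $d$ times its one-dimensional value. Hence $\|f_{s/2}-1\|_\infty\le\delta m(s)$. Differentiating the remaining Gaussian convolution shows that the field $g_s=-\frac12\nabla\log f_s$ satisfies
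$$\|g_s\|\le C\delta\,m(s)/\sqrt s,\qquad\|\nabla g_s\|_{\rm op}\le C\delta\,m(s)/s.$$

Since $\partial_sf_s+\operatorname{div}(f_sg_s)=0$, the flow of $g_s$ transports $f_{s_0}$ to $f_{s_1}$ for $0<s_0<s_1\le\infty$, where $f_\infty=1$. Taking weak limits of these couplings also allows $s_0=0$.

The Euclidean displacement over $[0,\infty)$ is at most $C\delta\sqrt{\log2d}\le C\delta\sqrt d$. This proves the first claim. The displacement over $[0,h^2]$ is at most $C\delta h$. Let $\Psi$ be the flow from $h^2$ to $\infty$. Grönwall's inequality bounds its Lipschitz constant by $\exp(C\delta\log(2d/h))$.

It remains to check the uniformity of $\Psi\circ F$. Composing the couplings shows that it is $Ch\operatorname{Lip}(\Psi)$-uniform. This gives the second claim whenever $\delta\log(2d/h)\le C$. That is the only regime in which we assert or use the bound $Ch$.

Each $f_s$ is a combination of at most $n$ products of one-dimensional Gaussian integrals. The flow can be stopped at time $C\log(2d/h)$, and the field and its derivatives are polynomially bounded for $s\ge h^2$. Euler's method therefore evaluates $\Psi$ to accuracy $h$ in polynomial time. ∎

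### D.3 Proof of Lemma 12

A volume comparison gives $\#\{\xi\in\mathbb Z^d:\|\xi\|\le\lambda\sqrt d\}\le(C\lambda)^d$ for $\lambda\ge1$. Our parameters also satisfy
$$\sigma\ge1,\qquad e^{-\sigma^2/2}\le t,\qquad\sum_{\xi\ne0}e^{-\sigma^2\|\xi\|^2/2}\le\delta/32.\tag{13}$$
Define $I(\xi)=\iint\exp(-\|\xi\|^2\|V_y-V_{y'}\|^2)\,d\mu(y)\,d\mu(y')$. Split the integral at $D(y,y')=t$. Then (3), (9) and $\Gamma(1+d/2)\le d^{d/2}$ give
$$I(\xi)\le e^{-\sigma^2\|\xi\|^2}+\min\Big\{t^d,\ \frac1n+\Big(\frac{t\sqrt d}{\|\xi\|}\Big)^d\Big\}.\tag{14}$$

**Low frequencies.** Each term in the definition of $\mathcal L$ has second moment at most $I(\xi)$. The expected sum is therefore at most $\delta/32+C^dt^{d/2}\le\delta/16$. Markov's inequality gives $\mathbb P(\mathcal L)\ge3/4$.

Let $g=\mathbf 1_A/|A|$. Then $\hat g(0)=1$, $|\hat g|\le1$ and $\sum|\hat g|^2=1/|A|$. Also
$$\frac1{n|A|}\le\frac{t^d}\beta.\tag{15}$$
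Write $g=g_{\rm lo}+g_{\rm hi}$, where $g_{\rm lo}$ contains the frequencies with $\|\xi\|^2\le d$. On $\mathcal L$, the integral $\int g_{\rm lo}(G_y-G_x)\,d\mu(y)$ is within $\delta/4$ of 1. Split the corresponding integral of $g_{\rm hi}$ as $H_{\rm near}+H_{\rm far}$, according to whether $D(x,y)\le2t$.

**Near points.** We have $|g_{\rm hi}|\le g+C^d$, and the near points have mass at most $(2t)^d$. The contribution of $y=x$ to the integral of $g$ is bounded by (15). For the other near points, (9) shows that $G_y-G_x$ modulo 1 has density at most
$$\big(1+\|V_x-V_y\|^{-1}\big)^d\le\big(4t/D(x,y)\big)^d.$$
By (3), each of the $O(\log n)$ dyadic shells between $h_0$ and $2t$ contributes at most $(8t)^d$. Hence
$$\mathbb E|H_{\rm near}|\le C^dt^d(\log n)/\beta.$$

**Far points.** Let $y,y'$ be far from $x$. On $[2,\infty)$, the function $e^{-u^2}$ is bounded by $e^{-4}$ and is $4e^{-4}$-Lipschitz. Together with (9) and $\|V_y+V_{y'}\|\ge\sqrt2\sigma$, this gives
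$$|\langle V_x,V_y\pm V_{y'}\rangle|\le4e^{-4}\sigma\,\|V_y\pm V_{y'}\|.$$
The two vectors $V_y\pm V_{y'}$ are orthogonal. So $V_x$ is at distance at least $\sigma/\sqrt2$ from their span.

For real $a,a'$, let
$$\zeta=a(V_y-V_x)-a'(V_{y'}-V_x)=a(V_y-V_{y'})+(a-a')(V_{y'}-V_x).$$
The first expression gives $\|\zeta\|\ge|a-a'|\sigma/\sqrt2$. The second then gives $|a|\,\|V_y-V_{y'}\|\le3\|\zeta\|$. Therefore
$$2\pi^2\|\zeta\|^2\ge\sigma^2(a-a')^2+a^2\|V_y-V_{y'}\|^2,$$
and by symmetry the same holds with $a'^2$ in the last term.

Expand $g_{\rm hi}$ in its Fourier series. The expansion converges in $L^2(\mathbb P)$, because $G_y-G_x$ has a bounded density modulo 1. Apply the last inequality to each coordinate of the Gaussian characteristic function. With $\xi,\xi'$ ranging over high frequencies, we obtain
$$\mathbb E|H_{\rm far}|^2\le\sum_{\xi,\xi'}|\hat g(\xi)\hat g(\xi')|\,e^{-\sigma^2\|\xi-\xi'\|^2}\min\{I(\xi),I(\xi')\}\le2\sum_{\|\xi\|^2>d}|\hat g(\xi)|^2I(\xi).$$
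The second step uses $2|\hat g(\xi)\hat g(\xi')|\le|\hat g(\xi)|^2+|\hat g(\xi')|^2$ and (13).

Now insert (14).

- The exponential term contributes at most $e^{-\sigma^2d/2}\le t^d$.
- The term $1/n$ contributes at most $t^d/\beta$, by (15).
- For $\|\xi\|\ge\sqrt d/h_0$, the power term is at most $1/n$, so the same bound applies.
- The remaining frequencies lie in $O(\log n)$ shells $2^j\sqrt d<\|\xi\|\le2^{j+1}\sqrt d$. In each, the power term contributes at most $(C2^j)^d(t2^{-j})^d=C^dt^d$.

Thus $\mathbb E|H_{\rm far}|^2\le C^dt^d(\log n)/\beta$. Markov's inequality for $|H_{\rm near}|>\delta/4$ and for $|H_{\rm far}|^2>\delta^2/16$ completes the proof. ∎
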